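\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,enumerate,cite}

\spnewtheorem{thm}{Theorem}[section]{\bfseries}{\itshape}
\spnewtheorem{pro}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{defi}[thm]{Definition}{\bfseries}{\itshape}
\spnewtheorem{rem}[thm]{Remark}{\bfseries}{\rmfamily}

\DeclareMathOperator{\Id}{Id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\OTh}{\mathcal{T}_h}
\newcommand{\OTg}{\mathcal{T}_g}

\title{A short proof that spatial alignment of CNN feature maps is limited to rotations and reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{~}
\authorrunning{~}
\institute{}

\begin{document}
\maketitle

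\begin{abstract}
Many network architectures warp their feature maps to compensate for changes in object pose. Jansson, Maydanskiy, Finnveden and Lindeberg showed that this can undo a linear transformation of the input only if the warp is the \emph{inverse} transformation, the features are \emph{already invariant}, and the transformation is \emph{orthogonal in some basis}. We give a short proof of all three conclusions from one observation: if each of two image regions determines a feature, then so does their intersection. The proof uses no eigenspace decomposition, Jordan form or case distinction, and it is the same in every dimension and for any number of layers.
\end{abstract}

\section{Introduction}

A convolutional neural network (CNN) can be made insensitive to object pose by warping each input to a standard pose. Spatial transformer networks \cite{stn} also allow the warp to act on \emph{feature maps} inside the network. Jansson et al.\ \cite{source} proved that this second option is much weaker. For example, it can never compensate exactly for a scaling or a shear.

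Their main result is \cite[Propositions 5.11--5.13 and Remark 5.14]{source}. Its proof first identifies the warp, through a series of lemmas on conjugated operators and translated test images. It then excludes eigenvalues off the unit circle, using generalized eigenspaces, results on eventually contracting maps and approximation by bounded images. Planar shears are treated separately through the Jordan form, and the extension to higher dimensions is indicated in a remark.

A companion paper by Finnveden et al.\ \cite[Section II-B]{companion} offers a shorter, informal explanation: aligned features should be computed from the same image region, and a bounded region is preserved only by rotations and reflections. It refers to \cite{source} for a rigorous proof. What the explanation leaves open is which region to use. A feature is determined by many different regions, and these need not be invariant even when the feature is.

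Here, we observe that \emph{these regions are closed under intersection}. This identifies the warp and also produces an invariant region, whose second moment matrix gives the required change of basis. The complete argument consists of Lemma~\ref{lem:moment}, Lemma~\ref{lem:fields} and the proof of Theorem~\ref{thm:main}. The remaining statements recover the results of \cite{source} on filters and CNNs and discuss the continuity assumption.

The theorem is due to \cite{source}, as are the notions of generator and semi-locality and the idea of cutting an image off outside a ball. The guiding picture is that of \cite{companion}. Our tools are also known. Characteristic functions are used to localize non-linear covariant operators in \cite{nonlinear}, and our regions are close to the support of a non-linear functional in field theory \cite{functionals}. Intersecting the iterates of a set is the usual way to obtain an invariant set in dynamics. Lemma~\ref{lem:moment} is the classical ellipsoid of inertia argument (see e.g.\ \cite{binet}). Our contribution is to combine these into a short proof.

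\section{Preliminaries}

\subsection{Images and image transformations}

An \textbf{image} is an element $f$ of $V$, where $V$ is either $L^1_{loc}(\R^N)$, as in \cite{source}, or $L^\infty(\R^N)$. A measurable set $E\subseteq\R^N$ has measure $|E|$ and characteristic function $\chi_E$. We write $\overline{0}$ for the origin and $0$ for the zero image. An invertible linear map $T_h$ of $\R^N$ acts on images, and on each channel of a feature map, by
\begin{equation}
(\OTh f)(x)=f(T_h^{-1}x).
\end{equation}

\subsection{Feature extractors and alignment}

A \textbf{feature extractor} $\La$ assigns to each $f\in V$ a function $\La f:\R^N\to\R^k$. Its \textbf{generator} is $\mu(f)=(\La f)(\overline{0})$.

\begin{defi}\label{def:properties}
We call $\La$
\begin{itemize}
\item \textbf{translation covariant} if $(\La f)(x)=\mu\bigl(f(x+\cdot)\bigr)$ for all $f$ and $x$;
\item \textbf{semi-local} if there is a closed ball $B$ centred at $\overline{0}$ such that $\mu(f)$ depends only on the restriction of $f$ to $B$;
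\item \textbf{non-constant} if $\mu(f)\neq\mu(0)$ for some $f$.
\end{itemize}
We call $\mu$ \textbf{continuous} if $\mu(f_n)\to\mu(f)$ whenever $f_n\to f$ almost everywhere and all the $|f_n|$ are bounded by one element of $V$.
\end{defi}

We say that $T_g$ \textbf{aligns} the feature maps of images transformed by $T_h$ if
\begin{equation}\label{eq:align}
\OTg\La\OTh f=\La f\qquad\text{for all } f\in V.
\end{equation}

\begin{rem}
In \cite[Proposition 5.12]{source}, continuity is assumed of $\La$, and it enters the proof as continuity of $\mu$ in the $L^1_{loc}$ topology. By dominated convergence, the latter implies our condition. The assumption cannot be read as mere continuity of $\La:L^1_{loc}\to L^1_{loc}$, with feature maps defined up to null sets, because the identity operator has this property and commutes with every $\OTh$. Appendix~\ref{app:continuity} shows that one may instead require the feature maps to be continuous functions. For CNNs, no additional assumption is needed (Corollary~\ref{cor:cnn}).
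\end{rem}

\subsection{Continuous model of a CNN}\label{sec:cnn}

A \textbf{CNN} is a composition of one or more layers of the form
\begin{equation}\label{eq:layer}
u\mapsto\sigma(\la\star u+b),\qquad
(\la\star u)(x)=\int_{\R^N}\la(y)\,u(x-y)\,dy.
\end{equation}
Here $u$ is a vector of channels, $\la$ is a matrix of integrable, compactly supported filters, and $b$ is a bias vector. The non-linearity $\sigma$ is a Lipschitz map applied to the channel vector at each point.

\section{Intuition and outline of proof}

\subsection{Intuition}

Suppose that we may erase everything outside a region $E$ without changing a feature, whatever the image, and that the same is true of a region $F$. Then we may perform one erasure after the other, so the feature sees only $E\cap F$.

The two sides of (\ref{eq:align}) compute one feature from two regions. If $T_g\neq T_h^{-1}$, these regions are disjoint at some distant image position, and the feature sees nothing. If $T_g=T_h^{-1}$, the feature sees only the part of $B$ that stays in $B$ under all powers of $T_h$. This part is invariant, and it must have positive volume.

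\subsection{Outline of proof}

Section~\ref{sec:single} shows that only maps conjugate to orthogonal matrices preserve a bounded region of positive volume. For a single filter, the region is its support. Section~\ref{sec:multi} constructs the region for a general feature extractor.

\section{Invariance in the single-layer case}\label{sec:single}

\subsection{An invariant region determines a change of basis}

\begin{lem}\label{lem:moment}
Let $K\subset\R^N$ be bounded with $|K|>0$. If a linear map $T$ satisfies $TK=K$ up to a null set, then $T$ is conjugate to an orthogonal matrix.
\end{lem}

\begin{proof}
Comparing volumes gives $|\det T|=1$. The matrix $\Sigma=\int_K xx^\top dx$ is positive definite, since hyperplanes are null sets. Substituting $x=Ty$ gives $\Sigma=T\Sigma T^\top$. Hence $R=\Sigma^{-1/2}\,T\,\Sigma^{1/2}$ satisfies $RR^\top=\Id$. \qed
\end{proof}

\subsection{Conclusions in the single-layer case}

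The lemma yields the description of invariant filters in \cite[Propositions 4.6 and 4.7]{source}. This description is not needed for the main theorem.

\begin{pro}\label{pro:filter}
Let $\la$ be integrable, let $S=\{\la\neq0\}$ satisfy $0<|S|<\infty$, and suppose that $\la=c\,\la\circ T_h$ for some $c\in\R$. Then $T_h$ is conjugate to an orthogonal matrix and $c=\pm1$. If $N=2$, then either $T_h$ has finite order or, after a change on a null set, $\la$ is constant on the concentric ellipses preserved by $T_h$.
\end{pro}

\begin{proof}
We have $T_hS=S$ up to a null set, so $|\det T_h|=1$, and taking $L^1$ norms gives $|c|=1$. If $S$ is bounded, apply Lemma~\ref{lem:moment} to $S$. Otherwise apply it to $\{w>|S|/2\}$, where $w(x)=|S\cap(S+x)|$. The function $w$ is $T_h$-invariant and equals $|S|$ at the origin. As a convolution of two $L^2$ functions, it is continuous and vanishes at infinity, so this set is bounded and has positive measure.

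For $N=2$, choose a basis in which $T_h$ is orthogonal. If $T_h$ has infinite order, it is an irrational rotation. Its even powers then fix $\la$ and are dense among the rotations. Since rotations act continuously on $L^1$, they all fix $\la$, so $\la$ equals its rotational average almost everywhere. \qed
\end{proof}

\section{Covariance and invariance in the multi-layer case}\label{sec:multi}

\subsection{Receptive fields can be intersected}

\begin{defi}
A measurable set $E$ is a \textbf{receptive field} if $\mu(f)$ depends only on the restriction of $f$ to $E$, that is, if $\mu(\chi_Ef)=\mu(f)$ for all $f\in V$.
\end{defi}

\begin{lem}\label{lem:fields}
The intersection of two receptive fields is a receptive field. If $\La$ is non-constant, every receptive field has positive measure.
\end{lem}

\begin{proof}
For receptive fields $E$ and $F$, we have $\mu(\chi_E\chi_Ff)=\mu(\chi_Ff)=\mu(f)$. If $|E|=0$, then $\mu(f)=\mu(\chi_Ef)=\mu(0)$ for all $f$. \qed
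\end{proof}

\subsection{Conclusions in the multi-layer case}

\begin{thm}\label{thm:main}
Let $\La$ be translation covariant, semi-local and non-constant, and suppose that $\OTg\La\OTh=\La$. Then
\begin{enumerate}[(i)]
\item $\mu(\OTh f)=\mu(f)$ for all $f\in V$;
\item $T_g=T_h^{-1}$;
\item if $\mu$ is continuous, $T_h$ is conjugate to an orthogonal matrix.
\end{enumerate}
\end{thm}

\begin{proof}
Put $C=T_h^{-1}T_g^{-1}-\Id$. Apply (\ref{eq:align}) to the image $f(\cdot-x)$ and evaluate at $x$. By translation covariance, the result is
\begin{equation}\label{eq:key}
\mu\bigl(y\mapsto f(T_h^{-1}y+Cx)\bigr)=\mu(f)
\qquad\text{for all } f\in V,\ x\in\R^N.
\end{equation}

(i) Take $x=\overline{0}$.

(ii) Since $B$ is a receptive field, (\ref{eq:key}) shows that $T_h^{-1}B+Cx$ is one too. By Lemma~\ref{lem:fields}, these two sets meet. Thus $Cx$ lies in the bounded set $B-T_h^{-1}B$ for every $x$, which forces $C=0$.

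(iii) By (i), $\mu(f\circ T_h^j)=\mu(f)$ for every $j\in\Z$, so each $T_h^jB$ is a receptive field. Let
\begin{equation}\label{eq:K}
K_n=\bigcap_{|j|\le n}T_h^jB,\qquad K=\bigcap_{j\in\Z}T_h^jB.
\end{equation}
Continuity and Lemma~\ref{lem:fields} give $\mu(\chi_Kf)=\lim_n\mu(\chi_{K_n}f)=\mu(f)$. Thus $K$ is a receptive field, and so $|K|>0$. Since $K\subseteq B$ and $T_hK=K$, Lemma~\ref{lem:moment} applies. \qed
\end{proof}

Parts (i) and (ii) are \cite[Proposition 5.11]{source}. Non-constancy enters there through \cite[Lemma 5.10]{source}, and it is necessary, since a constant $\La$ satisfies (\ref{eq:align}) for all $T_g$ and $T_h$. Part (iii) is the statement of \cite[Remark 5.14]{source}. It implies that all eigenvalues of $T_h$ have modulus one and that, in the plane, $T_h$ is conjugate to a rotation or a reflection. These are \cite[Propositions 5.12 and 5.13]{source}.

\subsection{Application to CNNs}

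For $f\in L^1_{loc}$, the integral in (\ref{eq:layer}) may exist only almost everywhere. We therefore evaluate the generator of a CNN on bounded images.

\begin{cor}\label{cor:cnn}
Let $\La$ be a CNN that is not a constant operator on $L^1_{loc}$, and suppose that (\ref{eq:align}) holds almost everywhere for each $f$. Then $T_g=T_h^{-1}$, the map $T_h$ is conjugate to an orthogonal matrix, and $\mu(\OTh f)=\mu(f)$ for all bounded $f$. For a single convolution $\La f=\la\star f$, moreover, $\la\circ T_h=\la$.
\end{cor}

\begin{proof}
We check the hypotheses of Theorem~\ref{thm:main} with $V=L^\infty$. Each layer (\ref{eq:layer}) maps bounded functions to bounded continuous functions, so (\ref{eq:align}) holds at every point. Each layer commutes with translations and reads its input only within a fixed distance, so $\La$ is translation covariant and semi-local. By dominated convergence, each layer maps a uniformly bounded sequence converging almost everywhere to a uniformly bounded sequence converging everywhere to the image of the limit. Hence $\mu$ is continuous.

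Finally, each layer is continuous on $L^1_{loc}$, by the inequality $\|\la\star u\|_1\le\|\la\|_1\|u\|_1$, the compact support of $\la$ and the Lipschitz property of $\sigma$. Since $L^\infty$ is dense in $L^1_{loc}$, the network is non-constant on $L^\infty$ as well.

For a single convolution, invariance of $\mu$ and $|\det T_h|=1$ give
\begin{equation}
\int\la(T_hy)f(-y)\,dy=\int\la(y)f(-y)\,dy
\end{equation}
for all bounded $f$, and so $\la\circ T_h=\la$. \qed
\end{proof}

\section{Summary and conclusions}

We have derived the alignment theorem of \cite{source} from the fact that receptive fields can be intersected. Intersecting two of them shows that only the inverse transformation can align feature maps. Intersecting all iterates of one of them gives an invariant region $K$, and the second moment matrix of $K$ gives an explicit basis in which the transformation is orthogonal. Scalings and shears are thereby excluded by a single argument, in every dimension and at every depth of a CNN.

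\appendix
\section{Appendix}

\subsection{Proof that continuous feature maps also suffice}\label{app:continuity}

The following variant is not used above. It makes no continuity assumption on how $\La f$ depends on $f$.

\begin{pro}
Theorem~\ref{thm:main}(iii) remains true if continuity of $\mu$ is replaced by the assumption that every $\La f$ is a continuous function on $\R^N$.
\end{pro}

\begin{proof}
The sets $K_n$ in (\ref{eq:K}) are still receptive fields, and it suffices to show that $|K|>0$. Suppose not. Since $K$ is convex and contains the origin, it lies in a hyperplane $\{v\cdot x=0\}$ with $|v|=1$. Let $P=\{v\cdot x>0\}$.

For each $t>0$, compactness gives an $n$ with $K_n\subset\{|v\cdot x|<t\}$. Then $tv+K_n$ lies inside $P$, while $-tv+K_n$ is disjoint from $P$. Hence, for every $f$,
\begin{equation}
\La(\chi_Pf)(tv)=(\La f)(tv),\qquad \La(\chi_Pf)(-tv)=\mu(0).
\end{equation}
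Letting $t\to0$ gives $\mu(f)=\mu(\chi_Pf)=\mu(0)$, which contradicts non-constancy. \qed
\end{proof}

\begin{thebibliography}{9}

\bibitem{stn}
Jaderberg, M., Simonyan, K., Zisserman, A., Kavukcuoglu, K.:
\newblock Spatial transformer networks.
\newblock In: Advances in Neural Information Processing Systems (2015) 2017--2025

\bibitem{source}
Jansson, Y., Maydanskiy, M., Finnveden, L., Lindeberg, T.:
\newblock Inability of spatial transformations of CNN feature maps to support invariant recognition.
\newblock arXiv:2004.14716 (2020)

\bibitem{companion}
Finnveden, L., Jansson, Y., Lindeberg, T.:
\newblock Understanding when spatial transformer networks do not support invariance, and what to do about it.
\newblock In: International Conference on Pattern Recognition (ICPR 2020) 3427--3434. Extended version: arXiv:2004.11678

\bibitem{nonlinear}
Sergeant-Perthuis, G., Maier, J., Bruna, J., Oyallon, E.:
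\newblock On non-linear operators for geometric deep learning.
\newblock arXiv:2207.03485 (2022)

\bibitem{functionals}
Brouder, C., Dang, N.V., Laurent-Gengoux, C., Rejzner, K.:
\newblock Properties of field functionals and characterization of local functionals.
\newblock Journal of Mathematical Physics \textbf{59} (2018). arXiv:1705.01937

\bibitem{binet}
Matveev, V.S., Troyanov, M.:
\newblock The Binet--Legendre metric in Finsler geometry.
\newblock Geometry \& Topology \textbf{16} (2012). arXiv:1104.1647

\end{thebibliography}

\end{document}
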